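# The Price of Waiting for Overflow in LLM Inference Scheduling under Prediction Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total latency in Large Language Model (LLM) inference when the scheduler cancels requests only to resolve a memory overflow. Output lengths are unknown but lie in a predicted interval $[\ell,u]$, and $\alpha=\ell/u$. Chen, Ye and Zhou (2025) proposed such a scheduler, $\mathcal A_{\min}$, and stated that its competitive ratio is $O(\log\alpha^{-1})$ when memory is large. We show that neither $\mathcal A_{\min}$ nor any other policy of this kind has that guarantee, whatever its admission rule and eviction order.

We determine the best ratio such policies can achieve, up to an absolute constant, for every prompt size $s$ and every interval. For $\ell=1$ and fixed $s$ it is $(1+o(1))\,u/(2\sqrt{(s+1)\ln u})$. For $\ell\ge2$ and $s=O(\ell)$ it is $\Theta(\alpha^{-1}/\log\alpha^{-1})$. These values are within polylogarithmic factors of the ratio of the conservative algorithm $\mathcal A_{\max}$, which never cancels. The lower bounds use a workload in which completions release memory exactly as fast as the surviving requests consume it.

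## 1. Introduction

An LLM server decodes many requests at once. Each request holds a key-value (KV) cache that grows by one unit per generated token, and its output length is revealed only when it finishes. A batch that fits now may therefore fail to fit later.

Chen, Ye and Zhou (2025) study this problem when a predictor places every output length in an interval $[\ell,u]$. They compare two designs:

1. *Reserve.* Algorithm $\mathcal A_{\max}$ plans for length $u$ and never runs out of memory.
2. *React.* Algorithm $\mathcal A_{\min}$ plans for length $\ell$. When memory overflows, it cancels just enough requests to continue.

They conclude that the second design is exponentially better. Their Theorem 2 states a competitive ratio of $\Omega(\alpha^{-3/2})$ for $\mathcal A_{\max}$, and their Theorem 5 states a ratio of $O(\log\alpha^{-1})$ for $\mathcal A_{\min}$ as the memory tends to infinity. Evicting on overflow is also how serving systems such as vLLM handle memory pressure (Kwon et al. 2023).

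We ask how far the second design can be taken. Call a policy *reactive* if it cancels only to resolve an overflow. It may admit requests and choose its victims in any way. We find the optimal competitive ratio of this class, and it is polynomial in $\alpha^{-1}$ for every prompt size.

### 1.1. Main Contribution

**A Lower Bound for Every Reactive Policy.** In Section 4 we draw output lengths with a tail proportional to $1/(s+a)$. A group of running requests then keeps a constant total footprint as it ages. It neither frees memory nor causes an overflow large enough to remove it. The resulting lower bound applies to $\mathcal A_{\min}$ and disproves Theorem 5 of Chen et al. It does so against their benchmark, in their large-memory limit, and in particular in the case $s=0$, $\ell=1$ that they analyze.

**Matching Algorithms.** Section 5 gives reactive policies that attain the lower bound for all $(s,\ell,u)$, including its leading constant when $\ell=1$. The case $\ell\ge2$ is different because new requests are certain to grow, so the scheduler can cause an overflow deliberately. The table shows three regimes as $\alpha\to0$.

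| Regime | Best reactive policy | $\mathcal A_{\max}$ |
|---|---|---|
| $\ell=1$, $s$ fixed | $(1+o(1))\dfrac{u}{2\sqrt{(s+1)\ln u}}$ | $\Theta(u\sqrt{\log u})$ |
| $\ell\ge2$, $s=O(\ell)$ | $\Theta(\alpha^{-1}/\log\alpha^{-1})$ | $\Theta(\alpha^{-1}\sqrt{\log\alpha^{-1}})$ |
| $s\ge u$ | $\Theta(\alpha^{-1/2})$ | $\Theta(\alpha^{-1/2})$ |

The last column also corrects Theorem 2 of Chen et al.

**The Need for Voluntary Cancellations.** Section 6 allows $\delta n$ further cancellations on $n$ requests. For $\ell=1$ and fixed $s$, a logarithmic ratio requires $\delta=\Omega(1/(\log u\log\log u))$.

### 1.2. Other Related Work

**Earlier Evidence on $\mathcal A_{\min}$.** Two papers are closest to ours. Feng, Yang and Zhang (2026) observe that long requests can block the cache under overflow-driven heuristics. They show that such heuristics, including $\mathcal A_{\min}$, are not constant-competitive on general instances, but they quote the logarithmic bound for large memory. Bao (2026) uses two output lengths to give a counterexample to Theorem 4 of Chen et al., which asserts that $\mathcal A_{\min}$ is optimal. To our knowledge, no earlier work gives a polynomial large-memory lower bound for all reactive policies, or a matching algorithm.

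**Scheduling with a KV Cache.** The model is due to Jaillet et al. (2025). With unrestricted cancellation, Feng, Yang and Zhang (2026) achieve ratio 32 for large memory without predictions, and Feng, Liu, Yang and Zhang (2026) obtain a constant ratio for unequal prompts. Our lower bound shows that the voluntary cancellations in these algorithms are necessary. Ao et al. (2026) study the fluid dynamics and throughput of greedy admission with eviction on overflow.

**Non-Clairvoyant Scheduling.** Motwani, Phillips and Torng (1994) introduced competitive scheduling with unknown job sizes. Jäger et al. (2022) treat the version in which an interrupted job must restart. Our hard distribution is a shifted form of the equal-revenue distribution familiar from auction theory.

## 2. Problem Settings

We use the model of Chen et al. There are $n$ requests, all present at time zero, and a memory of size $M\ge s+u$. Every prompt has size $s\ge0$. Request $i$ has a fixed integer output length $o_i\in[\ell,u]$, where $1\le\ell<u$. A policy knows $n,M,s,\ell,u$ and may randomize. It learns about $o_i$ only by seeing whether request $i$ finishes.

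**Rounds and Memory.** Time proceeds in rounds $1,2,\dots$. A request in the $a$-th round of its current run has *age* $a$ and occupies $s+a$ units. It finishes at the end of that round if $a=o_i$. A started request runs in every round until it finishes or is cancelled. A cancelled request loses its progress and waits to be restarted. The memory $U_t$ used in round $t$ may not exceed $M$.

**Overflow and Cancellation.** The *demand* $P_t$ is the memory needed in round $t$ by the requests that ran in round $t-1$ without finishing. Round $t$ has an *overflow* if $P_t>M$.

**Definition 1 (Reactive Policy).** A policy is *reactive* if it cancels only in rounds with an overflow, removing requests one at a time and stopping as soon as the rest fit. In every round it may then start any waiting requests that fit.

Both $\mathcal A_{\min}$ (Algorithm 2 of Chen et al.) and $\mathcal A_{\max}$ are reactive. The last request cancelled in a round needed at most $s+u$ units, so

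$$\text{the requests that survive an overflow occupy more than } M-(s+u). \tag{1}$$

**Evaluation Metric.** The latency of a request is the round in which it finishes. The total latency of policy $\pi$ is $\mathrm{TEL}(\mathbf o;\pi)$, and $\mathrm{OPT}(\mathbf o)$ is the least total latency achievable with knowledge of $\mathbf o$.

**Notation.** The *volume* of a run of $k$ rounds is $v(k)=\sum_{a=1}^k(s+a)$, so $k(s+k)/2\le v(k)\le k(s+k)$. Put

$$\sigma=s+\ell,\qquad \kappa=\frac{s+u}{\sigma},\qquad V=v(\ell),\qquad H=\sum_{a=\ell+1}^{u}\frac1{s+a},$$

$$\Delta=\ell+\sqrt{VH}+(\ell-1)H .$$

Then $\ln(\kappa/2)\le H\le\ln\kappa\le\ln\alpha^{-1}$ and $H\le u/\sigma$. Each term of $\Delta$ is therefore at most $\sqrt{\ell u}$, and

$$u/\Delta\ge\tfrac13\,\alpha^{-1/2}. \tag{2}$$

## 3. Benchmark Algorithms

### 3.1. Hindsight Benchmarks and Competitive Ratio

Chen et al. compare with the hindsight algorithm H-SF. It starts requests in order of length, each as soon as it and all running requests can be completed within the memory limit.

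**Definition 2 (Competitive Ratio).** Let

$$\mathrm{CR}_M(\pi)=\sup_{n,\mathbf o}\frac{\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]}{\mathrm{OPT}(\mathbf o)},\qquad \mathrm{CR}(\pi)=\limsup_{M\to\infty}\mathrm{CR}_M(\pi).$$

Define $\mathrm{CR}^{\rm SF}(\pi)$ in the same way with $\mathrm{TEL}(\mathbf o;\text{H-SF})$ as the denominator. Let $R^*(s,\ell,u)$ be the infimum of $\mathrm{CR}(\pi)$ over reactive policies.

All our lower bounds also hold for the limit inferior. For an instance $\mathbf o$, write

$$S=\sum_i o_i,\qquad Q=\sum_{i,j}v(\min\{o_i,o_j\}).$$

**Lemma 1.** Let $\Gamma=\ell/V+\frac12\sqrt{H/V}$. Then:

1. $\mathrm{OPT}\ge\max\{S,\ Q/(2M)\}$.
2. $\mathrm{TEL}(\mathbf o;\text{H-SF})\le S+Q/(M-s-u)$ if $M>s+u$.
3. $\mathrm{OPT}\le\dfrac{Q+n\,v(u)}{2(M-v(u))}+nu^2$ if $M>v(u)$.
4. $S^2\le(2+H)Q$ and $nS\le\Gamma Q$.

Parts 1–3 are standard volume estimates; compare Feng, Yang and Zhang (2026) and Kong et al. (2026). Appendix A proves all four parts. Parts 1 and 2 give $\mathrm{CR}/3\le\mathrm{CR}^{\rm SF}\le\mathrm{CR}$, so the choice of benchmark affects only constants.

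### 3.2. The Conservative Benchmark

Algorithm $\mathcal A_{\max}$ takes requests in uniformly random order. It starts each one as soon as doing so would be safe if every running request had length $u$.

**Proposition 1.** For every $M\ge s+u$,

$$\mathrm{CR}_M(\mathcal A_{\max})\le1+2(s+u)\Gamma\le1+\alpha^{-1}\big(4+\sqrt{2\ln\alpha^{-1}}\big).$$

If $H\ge1$, then $\mathrm{CR}(\mathcal A_{\max})\ge\frac18(s+u)\sqrt{H/V}$.

The proof is in Appendix A. For small $\alpha$, the upper bound contradicts Theorem 2 of Chen et al. The discrepancy lies in the last equality of their proof, whose left side is at most $2\alpha^{-1}$.

## 4. Lower Bounds for Reactive Policies

We begin with an informal example.

**Example 1.** Let $s=0$, $\ell=1$ and $n=2M$, and draw lengths independently with $\mathbb P(o_i\ge a)=1/a$ for $a\le u$. Algorithm $\mathcal A_{\min}$ starts $M$ requests in round 1. In round $a$, about $M/a$ of them remain, and each occupies $a$ units. The memory stays essentially full for $u$ rounds, and nearly all the other $M$ requests wait. By Lemma 1, H-SF has average latency $O(\log u)$.

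The next theorem shows that no admission rule or eviction order avoids this effect.

**Theorem 1.** For all $s,\ell,u$, every reactive policy $\pi$ satisfies

$$\mathrm{CR}(\pi)\ge\mathrm{CR}^{\rm SF}(\pi)\ge\frac{u}{44\,\Delta}.$$

In particular, $\mathrm{CR}^{\rm SF}(\mathcal A_{\min})=\Omega(u/\sqrt{\log u})$ for $s=0$ and $\ell=1$. By (2), it is $\Omega(\alpha^{-1/2})$ for all parameters.

### 4.1. The Hard Distribution and Its Memory Drift

We draw the lengths independently from the law of a random variable $X$. By averaging (Yao 1977), the ratio of expected latencies is a lower bound on the competitive ratio. We describe the law by its *profile*

$$w_a=(s+a)\,\mathbb P(X\ge a),$$

which is the expected memory held by an uninterrupted request in the $a$-th round from its start. For an independent copy $X'$,

$$\mathbb E[X]=\sum_a\frac{w_a}{s+a},\qquad \mathbb E[v(X)]=\sum_aw_a,\qquad \mathbb E[v(\min\{X,X'\})]=\sum_a\frac{w_a^2}{s+a}. \tag{3}$$

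For $0<w\le\sigma$, let $\mathcal D_w$ be the law on $[\ell,u]$ with $w_a=w$ for all $\ell<a\le u$. The three quantities in (3) are then $\ell+wH$, $\;V+w(u-\ell)$ and $V+w^2H$.

Let $Y_t=P_{t+1}-U_t$. Let $\mathcal F_t$ consist of the policy's random bits and everything observed before the completions of round $t$. Call a running request *exploring* if it has never been at its current age before.

**Lemma 2.** Given $\mathcal F_t$, the variable $Y_t$ is a sum of independent terms in $[-(s+u),1]$, one for each request running in round $t$. The term of a non-exploring request equals $1$. The term of an exploring request of age $a$ has mean $(w_{a+1}-w_a)/\mathbb P(X\ge a)$.

*Proof.* A request of age $a$ contributes $-(s+a)$ if it finishes and $1$ otherwise. Once the random bits are fixed, the history is an intersection of conditions on individual lengths. The lengths therefore remain independent.

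A non-exploring request has already survived its current age, so it does not finish. For an exploring request, the history says exactly that $o_i\ge a$. Its mean contribution is

$$(s+a+1)\frac{\mathbb P(X\ge a+1)}{\mathbb P(X\ge a)}-(s+a)=\frac{w_{a+1}-w_a}{\mathbb P(X\ge a)}.\qquad\square$$

### 4.2. Proof of Theorem 1

Draw $n=\lceil10M/w\rceil$ lengths from $\mathcal D_w$, where

$$w=\min\Big\{\sigma,\ \max\big\{2(\ell-1),\sqrt{V/H}\big\}\Big\}.$$

Limits are taken as $M\to\infty$ with $s,\ell,u$ fixed. Part 1 bounds the number of requests that can finish in the first $u$ rounds. Part 2 compares the resulting latency with that of H-SF.

**Part 1: Few requests reach age $\ell$ by round $u$.** In round $t$, let

- $x_t$ be the number of requests started, including restarts;
- $y_t$ be the number of running requests of age less than $\ell$;
- $z_t$ be the number of exploring requests of age $\ell$.

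Then $Z=\sum_{t\le u}z_t$ counts the distinct requests that reach age $\ell$ by round $u$. We claim that

$$\mathbb E[Z]\le5M/w+o(M). \tag{4}$$

Put $e_t=|Y_t-\mathbb E[Y_t\mid\mathcal F_t]|$ and $\Xi=u(s+u)+\sum_{t<u}e_t$. At most $M$ requests run at once, so Lemma 2 gives $\mathbb E[e_t]\le(s+u+1)\sqrt M$. Hence $\mathbb E[\Xi]=o(M)$.

For $t<u$ all ages are below $u$. In Lemma 2, a request of age less than $\ell$ contributes $1$. An exploring request of age $\ell$ contributes $w-\sigma$ on average. Every other request contributes $0$ or $1$ on average. Thus

$$Y_t\ge y_t-(\sigma-w)z_t-e_t\qquad(t<u). \tag{5}$$

Let $F_t=M-U_t\ge0$ be the free memory, so $F_1+(s+1)x_1=M$. If round $t+1$ has no overflow, then $F_{t+1}+(s+1)x_{t+1}=F_t-Y_t$. If it has one, the left side is less than $s+u$ by (1). In both cases,

$$F_{t+1}+(s+1)x_{t+1}\le F_t+(\sigma-w)z_t+e_t+(s+u)\qquad(t<u). \tag{6}$$

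By the choice of $w$, at least one of the following cases applies.

*Case 1: $w\ge2(\ell-1)$.* Sum (6) over $t$ and use $Z\le\sum_{t\le u}x_t$. This gives $(s+1)Z\le M+(\sigma-w)Z+\Xi$, that is,

$$(w-\ell+1)\,Z\le M+\Xi. \tag{7}$$

Since $w-\ell+1\ge w/2$, the claim (4) follows.

*Case 2: $w=\sigma$.* Let $\tau$ be the first round with an overflow, or $u+1$ if there is none by round $u$. For each request counted by $Z$, consider the run in which it first reaches age $\ell$. These runs fall into three groups.

- *Runs that reach age $\ell$ before round $\tau$.* Nothing is cancelled before round $\tau$, so (5) gives
$$M\ge U_{\tau-1}=(s+1)\sum_{t\le\tau-1}x_t+\sum_{t\le\tau-2}Y_t\ge(s+1)\sum_{t\le\tau-1}x_t+\sum_{t\le\tau-2}y_t-\Xi .$$
Each such run is counted once among the $x_t$ and $\ell-1$ times among the $y_t$. There are therefore at most $(M+\Xi)/\sigma$ of them.

- *Runs that start in round $\tau$ or later.* If $\tau\le u$, then $F_\tau+(s+1)x_\tau<s+u$. Summing (6) from $t=\tau$ shows that there are at most $\Xi$ such runs.

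- *Runs that start before round $\tau$ and reach age $\ell$ in round $\tau$ or later.* Each uses volume $V$ within one common window of $2\ell$ rounds. There are at most $2\ell M/V\le4M/\sigma$ of them.

Hence $Z\le5M/\sigma+2\Xi$, which proves (4).

**Part 2: Comparison with H-SF.** At least $n-Z$ requests have latency greater than $u$. By (4),

$$\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]\ge\big(\tfrac12-o(1)\big)nu .$$

By (3), $\mathbb E[Q]\le n^2(V+w^2H)+n\,v(u)$. Lemma 1(2) therefore gives

$$\frac1n\,\mathbb E[\mathrm{TEL}(\mathbf o;\text{H-SF})]\le\ell+\frac{10V}{w}+11wH+o(1).$$

The choice of $w$ and the bound $V\le\ell\sigma$ imply

$$V/w\le\ell+\sqrt{VH},\qquad wH\le2(\ell-1)H+\sqrt{VH}.$$

The expected average latency of H-SF is thus at most $22\Delta+o(1)$, and the theorem follows. $\square$

### 4.3. A Sharp Bound When $\ell=1$

For $\ell=1$, a slightly decreasing profile prevents overflows altogether. The next bound therefore also covers policies that respond to an overflow by clearing any part of the cache.

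**Theorem 2.** Let $\ell=1$. If $\pi$ makes no cancellation before the first overflow, then

$$\mathrm{CR}(\pi)\ge\rho:=\frac12\left(1+\sqrt{1+\frac{(u-1)^2}{(s+1)H}}\right)\qquad\text{and}\qquad\mathrm{CR}^{\rm SF}(\pi)\ge\frac\rho2 .$$

*Proof.* Fix a profile $s+1=w_1>w_2>\dots>w_u>w_{u+1}=0$, and let $\gamma=\min_{a\le u}(w_a-w_{a+1})$. Draw $n=M^2$ lengths from it. We may assume that $\pi$ finishes every request almost surely.

Before the first overflow, every running request is exploring. Each term in Lemma 2 then has mean at most $-\gamma$. An overflow in round $t+1$ requires both $Y_t>0$ and more than $M/(s+u)$ running requests. By Hoeffding's inequality, the first overflow occurs in any given round with probability at most

$$\exp\big(-2\gamma^2M/(s+u+1)^3\big).$$

The event $\mathcal G$ that the first $nu+u$ rounds have no overflow thus has probability $1-o(1)$.

List the requests in order of first start, breaking ties by index. Let $t_j$ and $X_j$ be the first starting round and the length of the $j$-th request. The policy knows nothing about the length of a request it has never started, so $X_1,\dots,X_n$ are independent copies of $X$. On $\mathcal G$,

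$$M(t_j+u)\ge\sum_{i\le j}v(X_i).$$

Indeed, if $t_j\le nu$, the first $j$ requests all finish by round $t_j+u$. Otherwise the inequality follows from $v(u)\le uM$. Summing over $j$ and using (3),

$$\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]\ge\frac{n^2}{2M}\sum_aw_a-nu-\mathbb P(\mathcal G^c)\frac{n^2v(u)}M=(1-o(1))\frac{n^2}{2M}\sum_aw_a .$$

By Lemma 1(3), $\mathbb E[\mathrm{OPT}]\le(1+o(1))\frac{n^2}{2M}\sum_a w_a^2/(s+a)$. By Lemma 1(2), the expected latency of H-SF satisfies twice this bound.

Here $V=s+1$. Letting $w_2,\dots,w_u$ tend to a common value $w\in(0,V)$ gives

$$\mathrm{CR}(\pi)\ge f(w):=\frac{V+w(u-1)}{V+w^2H},\qquad \mathrm{CR}^{\rm SF}(\pi)\ge\frac{f(w)}2 .$$

Since $4\rho(\rho-1)VH=(u-1)^2$, the value $w^*=(u-1)/(2\rho H)$ has $f(w^*)=\rho$. It remains to check that $w^*<V$. From $VH\ge(u-1)/u$ we get

$$2\rho VH>VH+(u-1)\sqrt{VH}\ge\frac{u-1}u+\frac{(u-1)^2}u=u-1.\qquad\square$$

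This proof locates the error behind the logarithmic bound. Lemma 1 of Chen et al. asserts that, in the first pass of $\mathcal A_{\min}$, only a fraction $(s+\ell)/(s+j)$ of the requests of length $j$ escape cancellation. On the workload above, with probability tending to one, they all do.

The gap is already large on the interval $[1,1000]$ of their first experiment. There $\rho>196$ for $s=0$, while their fitted curve for the ratio is below $4$. For $s=41$, their mean prompt size, $\rho>43$. These are worst-case bounds and do not conflict with their measurements on a particular dataset.

## 5. Matching Reactive Algorithms

Fix $\varepsilon\in(0,\frac14]$ and define

$$L=\lceil\sigma\kappa^{\varepsilon}\rceil,\qquad T=\lceil\sigma\kappa^{1-\varepsilon}\rceil,\qquad k_r=\Big\lfloor\frac M{s+3L+r}\Big\rfloor,\qquad K=\sum_{r=1}^Tk_r .$$

In Sections 5.1 and 5.2 and in Appendix B, $\kappa$ exceeds a constant depending only on $\varepsilon$, and $M$ is large in terms of $s,\ell,u,\varepsilon$. Constants in $O(\cdot)$ are absolute. Since $\sum_{r\le T}1/(s+3L+r)\ge\ln(\kappa^{1-2\varepsilon}/8)$, we may assume that

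$$\sigma\le L\le T\le4\kappa^{-\varepsilon}u\le u,\qquad s\le u,\qquad k_T\ge\frac M{6T},\qquad K\ge(1-3\varepsilon)MH\ge M. \tag{8}$$

### 5.1. Scheduling in Waves

Algorithm $\mathcal A_{\max}$ generates $O(M)$ tokens every $u$ rounds. Just after the cache has been emptied, however, all requests are young and many more of them fit. Our first algorithm lets the cache empty periodically, and so generates about $MH$ tokens every $u$ rounds.

> **Algorithm 1: $\mathcal A_{\rm wave}$**
>
> 1. Put the waiting requests in a list in uniformly random order.
> 2. Run a *wave* of $T+u$ rounds, and repeat until the list is empty. In round $r$ of a wave:
>    - Resolve any overflow reactively, in any order, and set the cancelled requests aside.
>    - If $r\le T$, remove requests from the head of the list and start them while fewer than $k_r$ requests are running.
> 3. Run the requests that were set aside, starting one whenever fewer than $\lfloor M/(s+u)\rfloor$ are running.

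The memory is empty at the end of every wave. For later use, we allow the algorithm to inherit some running requests.

**Lemma 3.** Launch $\mathcal A_{\rm wave}$ on any subset of the requests of $\mathbf o$. Some of these may already be running, each having generated between $L$ and $2L$ tokens in its current run. Regard those as ahead of the list, and let $S_j$ be the total length of the requests ahead of $j$. For every order of the list, the schedule is feasible, and its total latency from the launch is at most

$$(T+u)\sum_j\Big\lfloor\frac{S_j}K\Big\rfloor+O\Big(\frac{\kappa^{-\varepsilon}Hu}{\sqrt V}\Big)\,\mathrm{OPT}(\mathbf o).$$

*Proof.* In round $r$ of a wave, all ages are at most $2L+r$. Suppose a request starts in round $r$. Since $k_r$ is nonincreasing in $r$, at most $k_r$ requests are present in each of the rounds $r,\dots,r+L$. Each needs at most $s+3L+r$ units. So the start is feasible, and the next $L$ rounds have no overflow.

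It follows that every request set aside has length greater than $L$; for inherited requests this holds by assumption. At most $S/L$ requests are set aside.

Now consider a request $j$ on the list. In every round before $j$ starts whose index in its wave is $r\le T$, at least $k_r$ requests are running, all of them ahead of $j$. Each request runs at most once in Step 2. Hence at most $\lfloor S_j/K\rfloor$ waves precede the wave of $j$, and at most $S/k_T$ rounds of that wave precede its start. Any request $j$ that is not set aside therefore finishes by round

$$(T+u)\lfloor S_j/K\rfloor+S/k_T+o_j .$$

There are at most $S/K+1$ waves, and Step 3 lasts at most $S/\lfloor M/(s+u)\rfloor+u$ rounds. By (8), the requests set aside finish by round $O(uS/M+u)$.

Apart from the first term in the lemma, the total latency is thus at most

$$\frac{nS}{k_T}+S+\frac SL\,O\Big(\frac{uS}M+u\Big)=O\Big(\Gamma T+\frac{uH}L\Big)\mathrm{OPT},$$

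by (8) and Lemma 1(1) and (4). Finally, $\Gamma=O(\sqrt{H/V})$, $\;T=O(\kappa^{-\varepsilon}u)$ and $L\ge\kappa^\varepsilon\sqrt V$. $\square$

**Theorem 3.** For fixed $\varepsilon$, as $\kappa\to\infty$ and uniformly in $s$ and $\ell$,

$$\mathrm{CR}(\mathcal A_{\rm wave})\le\frac{1+o(1)}{1-3\varepsilon}\cdot\frac u{2\sqrt{VH}} .$$

*Proof.* The random order and Lemma 1 give $\mathbb E\sum_jS_j\le nS/2\le\Gamma M\cdot\mathrm{OPT}$. By (8), the first term in Lemma 3 has expectation at most

$$\frac{(1+o(1))\,u\,\Gamma}{(1-3\varepsilon)H}\,\mathrm{OPT}.$$

Since $\ell/V\le\sqrt{2/V}$, we have $\Gamma=(1+o(1))\frac12\sqrt{H/V}$. The second term in Lemma 3 is of lower order because $\kappa^{-\varepsilon}H^{3/2}\to0$. $\square$

### 5.2. Causing Overflows Deliberately When $\ell\ge2$

If $\ell\ge2$, a batch of new requests is certain to grow, so it can be used to force out all older requests. Take

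$$\varepsilon=\tfrac14,\qquad b=\lfloor M/\sigma\rfloor,\qquad\eta=\frac{\ell-1}{2\sigma}.$$

A *sweep* begins in a round with demand at most $\eta M$. In that round it starts $b+1$ waiting requests, drawn uniformly without replacement, and it starts nothing afterwards. To resolve an overflow, it cancels first the requests left from the previous sweep and then the new ones in reverse order of drawing. Cancelled requests return to the waiting set.

The sweep *succeeds* if one of its rounds $\ell+1,\dots,L$ has demand at most $\eta M$. It then ends just before the first such round. Otherwise it *fails* and ends after $u$ rounds, with the memory empty.

> **Algorithm 2: $\mathcal A_{\rm sweep}$**
>
> 1. Let $f$ and $g$ count the failed and successful sweeps so far. Perform sweeps as long as $fu\le gL$ and at least $b+1$ requests are waiting.
> 2. Start nothing for $L$ rounds, resolving overflows reactively.
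> 3. Launch $\mathcal A_{\rm wave}$ on the unfinished requests.

**Theorem 4.** If $\ell\ge2$ and $\kappa$ exceeds an absolute constant, then $\mathrm{CR}(\mathcal A_{\rm sweep})=O\big(u/(\ell H)\big)$.

The proof is in Appendix B. Successful sweeps complete requests quickly. Failure is unlikely unless the waiting requests have mean length $\Omega(\ell H)$, and in that case the optimum is large enough to pay for the waves.

### 5.3. The Optimal Reactive Ratio

**Corollary 1.** For all $s\ge0$ and $1\le\ell<u$, with absolute constants,

$$R^*(s,\ell,u)=\Theta\left(\frac u{\ell+\sqrt{VH}+(\ell-1)H}\right).$$

For $\ell=1$, as $\kappa\to\infty$ and uniformly in $s$,

$$R^*(s,1,u)=(1+o(1))\,\frac u{2\sqrt{(s+1)\ln\kappa}} .$$

*Proof.* The lower bound in the first statement is Theorem 1.

For the upper bound, suppose first that $\kappa$ exceeds a large absolute constant $\kappa_0$. Then $\ell\le\sqrt{2V}\le\sqrt{VH}$, so $\Delta\le3\max\{\sqrt{VH},(\ell-1)H\}$. Apply Theorem 3 if the first term attains the maximum, and Theorem 4 otherwise.

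If $\kappa\le\kappa_0$, then Proposition 1, the bound $H\le u/\sigma$ and (2) give

$$\mathrm{CR}(\mathcal A_{\max})\le1+4\kappa+\kappa\sqrt{2u/\ell}=O(u/\Delta).$$

The second statement follows from Theorems 2 and 3 by letting $\varepsilon\to0$ after $\kappa\to\infty$. $\square$

## 6. Extension: A Budget of Voluntary Cancellations

Call a policy *$\delta$-proactive* if it resolves overflows reactively but may then cancel further requests in any round. The expected number of these further cancellations must be at most $\delta n$ on every instance.

**Theorem 5.** Fix $s$ and let $\ell=1$. There is a constant $c_s>0$ such that, for all sufficiently small $\delta$ and all $u\ge1/\delta$, every $\delta$-proactive policy satisfies

$$\mathrm{CR}^{\rm SF}(\pi)\ge\frac{c_s}{\delta\ln(1/\delta)} .$$

*Proof.* Put $\lambda=\ln(1/\delta)$, $\;w=\lambda^{-1/2}$ and $u'=\lfloor w/(4\delta)\rfloor-s$. For small $\delta$ we have $w\le1$ and $2\le u'\le1/\delta$. Draw $n=\lceil4M/w\rceil$ lengths from $\mathcal D_w$ on $[1,u']$, and repeat Case 1 of Section 4.2 with $u'$ in place of $u$.

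Each voluntary cancellation adds at most $s+u'$ to the right side of (6). Thus (7) becomes

$$w\,\mathbb E[Z]\le M+(s+u')\delta n+o(M).$$

This gives $\mathbb E[Z]\le n/2+o(n)$, so the expected average latency of $\pi$ is at least $(\frac12-o(1))u'$.

The value of $H$ for $[1,u']$ is at most $\lambda$. By Lemma 1(2), the expected average latency of H-SF is at most $1+4(s+1)/w+5w\lambda+o(1)=O_s(\sqrt\lambda)$. The ratio is $\Omega_s(1/(\delta\lambda))$. $\square$

## 7. Conclusion

We determined the optimal large-memory competitive ratio of schedulers that cancel only on overflow. It is polynomial in $\alpha^{-1}$ for every prompt size, and it improves on full reservation by at most a polylogarithmic factor. Unrestricted cancellation gives a constant ratio (Feng, Yang and Zhang 2026). Robustness to wide prediction intervals therefore requires cancelling requests that still fit in memory.

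Three questions remain open. We bound the ratio of $\mathcal A_{\min}$ itself only from below. We have not shown that Theorem 5 is tight. Our lower bounds do not cover policies that pause a request while keeping its cache, which $\mathcal A_{\min}$ never does.

## References

- Ao R, Dong J, Luo G, Simchi-Levi D (2026) Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555.
- Bao J (2026) Time asymmetry, clairvoyance, and the fundamental limits of optimal LLM scheduling. arXiv:2612.35423.
- Chen Z, Ye Y, Zhou Z (2025) Adaptively robust LLM inference optimization under prediction uncertainty. arXiv:2508.14544.
- Feng Y, Liu S, Yang Z, Zhang Y (2026) General non-clairvoyant KV-cache scheduling via regime-aware routing. arXiv:2607.09248.
- Feng Y, Yang Z, Zhang Y (2026) Competitive non-clairvoyant KV-cache scheduling for LLM inference. arXiv:2601.22996.
- Jäger S, Sagnol G, Schmidt genannt Waldschmidt D, Warode P (2022) Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling. arXiv:2211.02044.
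- Jaillet P, Jiang J, Mellou K, Molinaro M, Podimata C, Zhou Z (2025) Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115.
- Kong L, Qi Q, Ye Y, Zhou Z (2026) Geometry-aware online scheduling for LLM serving: From theoretical bound to system practice. arXiv:2606.22327.
- Kwon W, et al. (2023) Efficient memory management for large language model serving with PagedAttention. *Proc. SOSP*.
- Motwani R, Phillips S, Torng E (1994) Nonclairvoyant scheduling. *Theoretical Computer Science* 130(1):17–47.
- Yao AC (1977) Probabilistic computations: Toward a unified measure of complexity. *Proc. FOCS*, 222–227.

# Proofs of Statements

## Appendix A. Supplementary Materials for Section 3

*Proof of Lemma 1.* Order the requests so that $o_1\le\dots\le o_n$, breaking ties as H-SF does. Then

$$Q=2\sum_{i<j}v(o_i)+\sum_iv(o_i).$$

(1) Request $i$ has latency at least $o_i$. The $j$-th completion requires volume at least $\sum_{i\le j}v(o_i)$, and each round supplies at most $M$. Summing over $j$ gives $\mathrm{OPT}\ge Q/(2M)$.

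(2) In each round before H-SF starts $j$, it refuses some request. The running requests, all of which precede $j$, must then satisfy $\sum(s+o_i)>M-s-u$. Request $i$ runs for $o_i$ rounds, and $o_i(s+o_i)\le2v(o_i)$. So $j$ waits at most $2\sum_{i<j}v(o_i)/(M-s-u)$ rounds. Summing over $j$ gives the bound.

(3) We use a staggered pipeline, as in Feng, Yang and Zhang (2026). For $k=\ell,\dots,u$ in turn, start $\lfloor M/v(k)\rfloor$ requests of length $k$ per round until none remain, and then let them finish. At most one such group has any given age, so the schedule is feasible. Request $j$ finishes by round

$$u^2+\sum_{i\le j}\frac1{\lfloor M/v(o_i)\rfloor}\le u^2+\sum_{i\le j}\frac{v(o_i)}{M-v(u)} .$$

Summing over $j$ gives the bound.

(4) Let $N_a=|\{i:o_i\ge a\}|$ and $Q_+=\sum_{a>\ell}(s+a)N_a^2$. Then $Q=Vn^2+Q_+$. By Cauchy–Schwarz,

$$S=n\ell+\sum_{a>\ell}N_a\le n\ell+\sqrt{HQ_+}.$$

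A second application gives $S^2\le(\ell^2/V+H)Q\le(2+H)Q$. Finally, $n^2\le Q/V$ and $n\sqrt{Q_+}\le Q/(2\sqrt V)$, so $nS\le\Gamma Q$. $\square$

*Proof of Proposition 1.* While any request waits, $\mathcal A_{\max}$ runs at least $k=\lfloor M/(s+u)\rfloor\ge M/(2(s+u))$ requests. A request therefore waits at most $1/k$ times the total length of its predecessors. The order is uniformly random, so

$$\mathbb E[\mathrm{TEL}]\le S+\frac{nS}{2k}\le\big(1+2(s+u)\Gamma\big)\mathrm{OPT}.$$

Next, $V\ge\ell\sigma/2$ and $\sigma/\ell=(\alpha^{-1}-1)/(\kappa-1)$. Hence

$$2(s+u)\Gamma\le4\kappa+\sqrt{2(\alpha^{-1}-1)\frac{\kappa^2\ln\kappa}{\kappa-1}} .$$

The right side increases with $\kappa$, and $\kappa\le\alpha^{-1}$. This proves the second upper bound.

For the lower bound, let $B$ be the set of requests running in some round. They fitted in all earlier rounds, and the admission test ensures that they would continue to fit if each ran for $u$ rounds. These runs lie in a window of $2u$ rounds, so $|B|\le2uM/v(u)\le4M/(s+u)$.

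Draw $n=M^2$ lengths from $\mathcal D_w$ with $w=\sqrt{V/H}\le\sigma$. If the $j$-th request starts in round $t_j$, then the first $j$ requests finish by round $t_j+u$. Their total length is thus at most $4M(t_j+u)/(s+u)$. Summing over $j$,

$$\mathbb E[\mathrm{TEL}]\ge\frac{s+u}{4M}\cdot\frac{n^2}2(\ell+wH)-nu .$$

Lemma 1(3) gives $\mathbb E[\mathrm{OPT}]\le(1+o(1))\,n^2V/M$. The ratio is at least $\frac18(s+u)\sqrt{H/V}-o(1)$. $\square$

## Appendix B. Supplementary Materials for Section 5

*Proof of Theorem 4.* Part 1 establishes three properties of a sweep, and Part 2 bounds the latency.

**Part 1: A single sweep.**

*(a) A sweep is feasible, and in its round $\ell$ exactly the first $b$ requests drawn are running.*

In round 1 the new requests need

$$(b+1)(s+1)\le(1-2\eta)M+s+1\le(1-\eta)M$$

units, so they fit. None of them finishes before the end of round $\ell$. The first $b$ fit through round $\ell$ and come last in the cancellation order, so none of them is cancelled by then. Since $(b+1)\sigma>M$, the last request drawn is cancelled by round $\ell$. When that happens, no request from the previous sweep is still running.

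*(b) A successful sweep completes at least $M/(6L)$ requests.*

By (a), round $\ell$ uses more than $M-(s+u)$ units. Consider the last round of the sweep with this property. By (1), no later round of the sweep has a cancellation. The demand just after the sweep is at most $\eta M\le M/2$. So requests holding at least $M/2-(s+u)\ge M/3$ units in that round finish during the sweep. Each holds at most $s+L\le2L$ units.

*(c) Let $m^*=40S/((\ell-1)H)$. Given the past, a sweep that begins with more than $m^*$ unfinished requests fails with probability at most $p=u^2/b$.*

At most $b$ requests are running when the sweep begins, and more than $b$ are waiting. So more than $m^*/2$ are waiting, and their mean length is at most $(\ell-1)H/20$.

If the sweep fails, each of its rounds $a=\ell+1,\dots,L$ uses more than $\eta M$ units; in rounds with an overflow this follows from (1). By (a), at least $\eta M/(s+a)$ of the first $b$ requests drawn then have length at least $a$. Since

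$$\sum_{a=\ell+1}^L\frac1{s+a}\ge\ln(\kappa^{1/4}/2)\ge\frac H5,$$

these $b$ requests have total length at least $\eta MH/5\ge b(\ell-1)H/10$.

For $H\ge20$, their mean length thus exceeds the mean of the waiting set by at least $1$. The mean of $b$ samples drawn without replacement has variance at most $u^2/b$. Chebyshev's inequality proves (c).

**Part 2: Total latency.** Say that a sweep *raises the alarm* if $fu>gL$ holds after it. Such a sweep has failed and is the last one.

All other sweeps together last at most $2gL$ rounds, and $g\le6nL/M$ by (b). These sweeps and Step 2 contribute at most

$$n\Big(\frac{12nL^2}M+L\Big)\le\Big(\frac{24L^2}V+\frac L\ell\Big)\mathrm{OPT}=O\Big(\frac{\kappa^{-1/2}u}\ell\Big)\mathrm{OPT}$$

to the total latency. Here we used $Vn^2\le Q$, $\;n\ell\le S$ and Lemma 1(1).

After Step 2, every running request has generated between $L$ and $2L$ tokens, so Lemma 3 applies. Its error term is $O(\kappa^{-1/4}Hu/\ell)\,\mathrm{OPT}$. Since $H\le\ln\kappa$, both contributions so far are $O(u/(\ell H))\,\mathrm{OPT}$.

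Let $m$ be the number of unfinished requests at the start of the sweep that raises the alarm, or at the end of Step 1 if there is no alarm. By Lemma 3, the latency not yet counted is at most

$$C=mu\cdot\mathbf 1\{\text{alarm}\}+2um\lfloor S/K\rfloor .$$

We bound $C$ in three cases, using $K\ge MH/4$ and Lemma 1.

*No alarm.* At most $b$ requests are waiting and at most $b$ are running, so $m\le2M/\sigma$. Since $\lfloor x\rfloor\le x^2$ for $x\ge0$,

$$C\le\frac{4uM}\sigma\cdot\frac{S^2}{K^2}=O\Big(\frac{uQ}{\sigma HM}\Big)=O\Big(\frac u{\ell H}\Big)\mathrm{OPT}.$$

*An alarm with $m\le m^*$.* Then

$$C\le m^*u\Big(1+\frac{2S}K\Big)=O\Big(\frac u{\ell H}\Big)\Big(S+\frac{S^2}{MH}\Big)=O\Big(\frac u{\ell H}\Big)\mathrm{OPT}.$$

*An alarm with $m>m^*$.* Suppose the $j$-th sweep raises it. Each of the first $j$ sweeps began with more than $m^*$ unfinished requests, and more than $\beta j$ of them failed, where $\beta=L/(L+u)$. By (c) and a union bound over the set of failed sweeps, this case has probability at most $\sum_{j\ge1}(2p^\beta)^j$. That sum tends to zero as $M\to\infty$, uniformly over instances. Moreover, we always have

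$$C\le nu+\frac{2unS}K\le(u+4u\Gamma)\,\mathrm{OPT},$$

and this factor does not depend on $M$. The case therefore contributes nothing to the limiting ratio.

Adding the contributions gives $\mathrm{CR}(\mathcal A_{\rm sweep})=O(u/(\ell H))$. $\square$
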